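# Exact edge recovery by global minimizers of the ℓ₀ gradient model under finitely supported blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the ℓ₀ gradient model with box constraints finds the true edges of a blurred, noisy image. We work on a periodic grid of $N$ pixels. The blur kernel is any fixed, finitely supported kernel with unit sum, so the blur matrix may be singular. Suppose that the image samples a piecewise constant function with finitely many analytic edges that meet without cusps, and that the noise is sub-Gaussian of level at most $c/\sqrt{\log N}$. For large $N$ and with high probability, the global minimizer is then unique and has exactly the true edge set, throughout an interval of fidelity parameters. The proof rests on an inequality that bounds the number of wrong edge pixels by the excess regularization term and the blur residual, with constants independent of $N$. This inequality holds for a larger class of images, defined by a local density condition. Over that class, with a minimal contrast and gray values away from the bounds, the order $1/\sqrt{\log N}$ is optimal for every estimator.

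Keywords: image restoration, ℓ₀ gradient regularization, box constraints, global minimizer, exact edge recovery

## 1. Introduction

In image deblurring, an image $\underline u$ with $N=n^2$ pixels is observed through

$$f=A\underline u+\eta,\qquad Au=k*u,$$

where $k$ is a blur kernel and $\eta$ is noise. A standard model for images with sharp edges [11, 17] is

$$(\mathrm P_\alpha)\qquad \min_{u\in X}\ \mathcal F_\alpha(u):=\frac\alpha2\|Au-f\|^2+\mathcal R(\nabla u),\qquad X:=\{u:\underline b\le u\le\bar b\}.$$

Here $\mathcal R(\nabla u)$ counts the pixels with nonzero gradient, and the bounds may be infinite.

Feng, Wu and Zeng [10] described the minimizers of $(\mathrm P_\alpha)$. They identified the local minimizers with the solutions of finitely many quadratic problems, and showed that the global minimizers depend piecewise constantly on $\alpha$. They bounded the nonzero gradients from below by a quantity of order $(\alpha N)^{-1/2}$. For injective $A$ they also proved $\|\bar u-\underline u\|^2\le2\|\eta\|^2/\lambda_{\min}(A^TA)$ for the global minimizer $\bar u$, once $\alpha$ is so large that $\bar u$ is the box-constrained least squares solution. These results say that the restored edges are sharp. They leave open whether the restored edges are the edges of $\underline u$.

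The main obstacle is that the transfer functions of box, motion and out-of-focus blurs have zeros. Then $\lambda_{\min}(A^TA)$ is zero or tends to zero with $N$. The general theory of ℓ₀ penalties replaces this eigenvalue by a sparse eigenvalue or a restricted isometry constant [18, 20], but these degenerate too. An image with curve-like edges has about $n$ edge pixels. So does a plane wave $w$ at a vanishing frequency, smoothly cut off to a $\sqrt n\times\sqrt n$ patch, and this wave satisfies $\|Aw\|\le Cn^{-1/2}\|w\|$.

Other earlier results concern different settings. Edge properties of nonconvex models are studied in [14, 19], and risk bounds for ℓ₀ denoising in [8]. One-dimensional deconvolution of jumps or spikes is treated in [3, 9, 16]. For total variation in the continuum, [12] proves exact reconstruction results in the anisotropic case. The paper [5] recovers shapes up to small deformations under a non-degenerate source condition. The continuum results allow blurs of fixed physical width, whereas our kernel is fixed in pixel units. We know of no earlier theorem that gives the exact edge set in two dimensions for every such kernel, at a signal-to-noise ratio of order $\sqrt{\log N}$.

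Throughout, $k$ is finitely supported with unit sum, and the boundary conditions are periodic. Our contributions are as follows.

- Let $\underline u\in X$ sample a piecewise constant function with finitely many analytic edges and no cusps. For large $n$ and sub-Gaussian noise of level $\delta\le c/\sqrt{\log N}$, the global minimizer is, with high probability, unique and has exactly the true edge set for a whole interval of $\alpha$. Its total squared error is $O(\delta^2\log N)$. No rank or source condition is needed (theorem 4.4).
- We bound the number of wrong edge pixels of an arbitrary competitor, uniformly in $N$, whenever $\underline u$ satisfies a local density condition (theorem 3.8). In the exact recovery regime, every local minimizer therefore pays a fixed amount of energy for each wrong edge pixel.
- Under that condition, with contrast at least $\Delta$ and values at least $\Delta$ away from the bounds, a suitable $\alpha$ gives at most $CNe^{-c\Delta^2/\delta^2}$ wrong edge pixels in expectation (theorem 4.1). No estimator improves on this except in the constants (proposition 5.1).

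An auxiliary tool, proposition 3.3, is a unique continuation estimate of the type found for discrete harmonic functions by Buhovsky, Logunov, Malinnikova and Sodin [4]. See also [2], and [15] for algebraic methods on supports of lattice eigenfunctions. Our proof of the tool uses a Cayley–Bacharach argument in the spirit of [6, 7] and a lattice point count of Jarník type [13]. The treatment of the noise follows model selection theory [1].

Section 2 fixes notation. Section 3 proves the deterministic edge inequality, and section 4 applies it to global minimizers. Section 5 gives lower bounds, and section 6 concludes.

## 2. Notations

The pixel set is $\Omega=(\mathbf Z/n\mathbf Z)^2$. Images and subsets of $\Omega$ are identified with their periodic extensions to $\mathbf Z^2$. For periodic objects, the cardinality $\sharp$ and the Euclidean norm $\|\cdot\|$ refer to one period. We write $\|w\|_W$ for the norm over a set $W$, and $\Lambda_L:=\{-L,\dots,L\}^2$.

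The gradient and the *edge set* of $u$ are

$$\nabla u[x]:=(u[x+e_1]-u[x],\ u[x+e_2]-u[x]),\qquad \sigma(\nabla u):=\{x:\nabla u[x]\ne0\},$$

and $\mathcal R(\nabla u)=\sharp\sigma(\nabla u)$. Thus $x$ is an edge pixel exactly when $u$ is nonconstant on the *triangle* $x+T$, where $T:=\{0,e_1,e_2\}$. We often use the following fact.

**(F)** An image is constant on every 4-connected set that contains none of its edge pixels. The intersection of a square $x+\Lambda_L$ with a half-plane is 4-connected.

For the true image we put

$$\omega:=\sigma(\nabla\underline u),\qquad \operatorname{err}(u):=\sharp\big(\sigma(\nabla u)\,\triangle\,\omega\big).$$

As in [10], $C_\omega:=\{u:\sigma(\nabla u)\subseteq\omega\}$. This space consists of the images that are constant on each *block* of a partition of $\Omega$, and $n_\omega$ denotes the number of blocks. Problem $(\mathrm Q_\omega)$ minimizes $\|Au-f\|^2$ over $X\cap C_\omega$. The same notation applies to any subset of $\Omega$. These finitely many quadratic problems have solutions, and hence so does $(\mathrm P_\alpha)$.

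The kernel $k$ is real and supported in $\Lambda_r$, $r\ge1$, and $\sum_xk[x]=1$. We identify it with the Laurent polynomial $\sum_xk[x]z^x$, so that products correspond to convolutions. A *direction* is a primitive vector of $\mathbf Z^2$, with one of its two signs fixed.

**Definition 2.1.** A direction $v$ is *resonant* if $z^v-\zeta$ divides $k$ for some $\zeta\in\mathbf C$ with $|\zeta|=1$. The set of resonant directions is denoted by $\mathcal V$.

Resonance means that the transfer function vanishes on a whole line perpendicular to $v$. For a square box blur, $\mathcal V=\{e_1,e_2\}$. Every $v\in\mathcal V$ satisfies $|v|_\infty\le2r$.

Write $k=k_1k_0$, where $k_1$ collects, with multiplicity, all factors $z^v-\zeta$ with $|\zeta|\notin\{0,1\}$. Both factors are real. After moving a monomial between them, $k_0$ is supported in $\Lambda_r$. Since $k_1$ has no zero on $|z_1|=|z_2|=1$, the discrete Fourier transform gives

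$$\|k_0*w\|\le C\|Aw\|\tag{1}$$

with $C$ independent of $n$. The *windows* of size $L$ are the members of

$$\mathcal W_L:=\{\Lambda_L\}\cup\big\{\{jv:|j|\le L\}:v\in\mathcal V\big\}.$$

The noise is *sub-Gaussian of level* $\delta>0$ if $\mathbf E\,e^{\langle a,\eta\rangle}\le e^{\delta^2\|a\|^2/2}$ for all $a$. White Gaussian noise of variance $\delta^2$ is an example. If $\Pi$ is an orthogonal projection and $G$ is an independent standard Gaussian vector, then

$$\mathbf E\,e^{\|\Pi\eta\|^2/(4\delta^2)}=\mathbf E\,e^{\langle\Pi G,\eta\rangle/(\sqrt2\delta)}\le\mathbf E\,e^{\|\Pi G\|^2/4}=2^{\operatorname{rank}\Pi/2}.\tag{2}$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$ and $L$.

## 3. The edge inequality

A competitor may remove true edges while changing the blurred image very little. We show that it must then create more edges than it removes. Section 3.1 treats edges that are thin in every window. Section 3.2 treats long straight edges in resonant directions, which are not thin.

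### 3.1. Thinly supported functions

**Lemma 3.1.** *Let $F\in\mathbf R[x_1,x_2]$ be irreducible of degree $t\ge2$, and let $s\ge7$ be an integer. Then $F$ has at most $16tL/s+2s^2t^2$ zeros in $\Lambda_L$.*

**Proof.** We may assume that $F$ has a real zero. Then $F$ is not a polynomial in a single linear form. Hence $F$ is coprime to $\partial_1F$ and to $F(\cdot+y)$ for every $y\ne0$.

The lines $x_i\in s\mathbf Z+\frac12$ cut the plane into cells. The cells meeting $\Lambda_L$ are bounded by at most $4L/s+6$ lines, each carrying at most $t$ zeros. So at most $16tL/s+24t$ of these cells have a zero on their boundary. In any other cell that contains a zero, a zero with maximal $x_2$ satisfies $\partial_1F=0$, by the implicit function theorem. By Bézout's theorem there are at most $t^2$ such cells.

In each cell, every lattice zero $x$ except the lexicographically last satisfies $F(x)=F(x+y)=0$ for a lexicographically positive $y\in\Lambda_{s-1}$. There are $2s(s-1)$ such $y$, and each accounts for at most $t^2$ points. The total is at most $16tL/s+24t+t^2+2s(s-1)t^2$, which gives the claim. □

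**Lemma 3.2.** *For every $\vartheta\in(0,1)$ there is $\rho>0$ with the following property. Let $L\geq 1$ and $d\ge\vartheta L$ be integers, and let $0\in E\subseteq\Lambda_L$ with $\sharp E\le\rho\,\sharp\Lambda_L$. Suppose that no line through $0$ contains more than $d$ points of $E$. Then some polynomial of degree at most $2d$ vanishes on $E\setminus\{0\}$ but not at $0$.*

**Proof.** Put $s=\lceil64/\vartheta\rceil$ and choose $\rho$ with $8s^2\sqrt{18\rho}\le\vartheta$. Suppose that the conclusion fails. By duality, there is a real weight $\mu$ on $E$ with $\mu[0]\ne0$ that annihilates all polynomials of degree at most $2d$.

Let $F$ be a nonzero polynomial of least degree $t_0$ that vanishes on $\operatorname{supp}\mu$. Counting dimensions gives $t_0\le\sqrt{2\sharp E}\le d/(8s^2)$. Let $F_1$ be an irreducible real factor of $F$ with $F_1(0)=0$, and let $t$ be its degree.

By minimality, the weight $(F/F_1)\mu$ is nonzero. It is supported on $E_1:=E\cap\{F_1=0\}$ and annihilates all polynomials of degree at most $d+t$. We obtain a contradiction by showing that these polynomials interpolate every function on $E_1$.

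If $t=1$, then $E_1$ consists of at most $d$ collinear points, and this is clear. If $t\ge2$, lemma 3.1 gives $\sharp E_1\le td/2$. The polynomials of degree at most $d$, taken modulo $F_1$, form a space of dimension $t(2d-t+3)/2>td/2$. So some $F_2$ of degree $t'\le d$, coprime to $F_1$, vanishes on $E_1$.

Homogenize $F_1$ and $F_2$, and choose a real linear form $l$ that vanishes at none of their common complex projective zeros. On $l=0$ they restrict to coprime binary forms, which generate all binary forms of degree at least $t+t'-1$. Hence, modulo $(F_1,F_2)$, every ternary form of degree at least $t+t'-1$ equals $l$ times a form of lower degree.

Start with a form that vanishes at all points of $E_1$ except a prescribed one, and lower its degree repeatedly. This gives a form of degree at most $t+t'-2$ with the same property, so interpolation is possible. □

**Proposition 3.3.** *There is $\rho>0$, depending only on $r$, such that the following holds for every $L\geq1$. If $g:\mathbf Z^2\to\mathbf R$ satisfies*

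$$\sharp(\operatorname{supp}g\cap W)\le\rho\,\sharp W\qquad\text{for all }W\in\mathcal W_L,\tag{3}$$

*then $|g[0]|\le C\|k_0*g\|_{\Lambda_L}$.*

**Proof.** Only the values of $g$ on $\Lambda_{L+r}$ enter the estimate, and there are finitely many possible supports there. By linear algebra, it suffices to show that (3) and $k_0*g=0$ on $\Lambda_L$ imply $g[0]=0$. Suppose that $g[0]\ne0$.

Put $\vartheta=1/(48r)$ and take $\rho$ from lemma 3.2. Decrease it so that $9\rho\le\vartheta^2$ and $\rho\,\sharp\Lambda_{24r}<1$. Then (3) forces $L>24r$. Put

$$d=\lfloor L/(24r)\rfloor\ge\vartheta L,\qquad q=k_0^{3d},\qquad R=3dr\le L/8 .$$

The kernel $q$ is supported in $\Lambda_R$.

- *step 1: multiply the equation by polynomials*

For a polynomial $P$ of degree less than $3d$, Taylor's formula gives

$$q*(Pg)=\sum_{|\iota|<3d}\frac{(-1)^{|\iota|}}{\iota!}\,(\partial^\iota P)\cdot\big(((z\partial_z)^\iota q)*g\big).$$

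By the Leibniz rule, each $(z\partial_z)^\iota q$ is $k_0$ times a kernel supported in $\Lambda_R$. Therefore

$$q*(Pg)=0\quad\text{on }\Lambda_{L-R}.\tag{4}$$

- *step 2: reduce the support to one line*

Let $E=\operatorname{supp}g\cap\Lambda_L$, so that $\sharp E\le d^2$. Call a line through $0$ *rich* if it contains more than $d$ points of $E$. There are at most $d$ rich lines, and by (3) none has a resonant direction.

Remove from $E$ the nonzero points of the rich lines and apply lemma 3.2. We obtain $P$ of degree at most $2d$ such that $Pg$ is nonzero at $0$ and, within $\Lambda_L$, is supported on $0$ and the rich lines.

If $Pg$ vanished at all $y$ with $0<|y|_\infty\le L/2$, then $q*(Pg)$ would be a nonzero multiple of $q$ on $\Lambda_R$, contradicting (4). So $Pg$ is nonzero at such a point $y$. It lies on a rich line with direction $v\notin\mathcal V$.

Multiply $P$ by the linear forms that define the other rich lines. Its degree remains less than $3d$. Let $h$ equal the resulting function $Pg$ on $\mathbf Zv$, and zero elsewhere. Then $h=Pg$ on $\Lambda_L$. Hence $h[y]\ne0$ and $q*h=0$ on $\Lambda_{L-R}$.

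- *step 3: use the absence of resonance*

Group the terms of $q$ by cosets of $\mathbf Zv$:

$$q=\sum_jz^{a_j}q_j(z^v),\qquad a_j\in\Lambda_R,\quad q_j(0)\ne0,\quad\deg q_j\le2R/|v|_\infty .$$

Evaluating $q*h$ on each coset gives $q_j(z^v)*h=0$ on $\mathbf Zv\cap\Lambda_{L-2R}$.

The $q_j$ have no common root $\zeta$. Otherwise the irreducible polynomial $z^v-\zeta$ would divide $k_0$, which is impossible for $v\notin\mathcal V$. Hence $\sum_jp_jq_j=1$ for some polynomials $p_j$. Reducing the $p_j$ with $j\ne1$ modulo $q_1$, we may assume $\deg p_j\le2R/|v|_\infty$ for all $j$. Since $L/2+2R\le L-2R$,

$$h[y]=\sum_j\big(p_j(z^v)*q_j(z^v)*h\big)[y]=0,$$

a contradiction. □

### 3.2. Straight edges in resonant directions

Fix $v\in\mathcal V$ and put $\varphi(x)=\det(v,x)$. Fix vertices $t_-,t_+\in T$ at which $\varphi$ is minimal and maximal, and put $\xi=t_+-t_-$ and $m=\varphi(\xi)$. Then

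$$|\xi|_\infty=1,\qquad1\le m\le4r,\qquad|\varphi(x)|\le2m|x|_\infty .$$

We call the lines $x+\mathbf Z\xi$ *transversals*. For $a\in\mathbf Z$, let $\chi$ be the indicator of $\{\varphi>a\}$. Its edge set is

$$Y=\{y:\varphi(y+t_-)\le a<\varphi(y+t_+)\}.$$

This set meets each transversal exactly once, and $|\varphi-a|\le m$ on it. For $y\in Y$ put

$$I_y:=\{y+j\xi:|j|\le\ell\},\qquad \ell:=2r+5(2r+1)(4r+1).$$

In the next two lemmas, $u$ is any function on $\mathbf Z^2$, $\beta_\pm$ are any real numbers, and

$$w:=u-\beta_-(1-\chi)-\beta_+\chi .$$

The first lemma says that the blur detects any displacement of the edge that creates no additional edge pixels.

**Lemma 3.4.** *There are an integer $M_1\ge10\ell$ and a constant $C$, depending only on $k$, with the following property. Let $y\in Y$. Suppose that every edge pixel of $u$ in $y+\Lambda_{2M_1}$ lies in some $I_{y'}$, $y'\in Y$, and that no two lie in the same one. Then*

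$$\|w\|_{y+\Lambda_{\ell+1}}\le C\|k*w\|_{y+\Lambda_{M_1}}.$$

**Proof.** Translate so that $y=0$. Then $|a|\le m$.

- *step 1: show that $u$ takes at most two values*

All $I_{y'}$ lie in the strip $\Sigma=\{|\varphi-a|\le(\ell+1)m\}$. By (F), $u$ equals constants $\gamma_-$ and $\gamma_+$ on the two parts of $\Lambda_{2M_1}\setminus\Sigma$.

If $u[x]\ne u[x+\xi]$, then $x-t_-$ is an edge pixel. So $u$ changes value at most once while a transversal crosses the strip inside $\Lambda_{2M_1-1}$. Consequently, on $\Lambda_{M_1+r}$,

$$w=(\gamma_--\beta_-)(1-\chi)+(\gamma_+-\beta_+)\chi+(\gamma_+-\gamma_-)\psi,\tag{5}$$

where

$$\psi=0\text{ off }\Sigma,\qquad\psi\in\{0,1\}\text{ on }\{\varphi\le a\},\qquad\psi\in\{0,-1\}\text{ on }\{\varphi>a\}.\tag{6}$$

- *step 2: show that, for all large $M_1$, (6) and $k*\psi=0$ on $\Lambda_{M_1}$ imply $\psi=0$ on $\Lambda_{\ell+1}$*

Otherwise a diagonal argument gives a nonzero $\psi$ on $\mathbf Z^2$ that satisfies (6) and $k*\psi=0$ everywhere. Choose $v'\in\mathbf Z^2$ with $\varphi(v')=1$, and set

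$$\mu_J[j]=\sum_{|i|\le J}\psi[jv'+iv],\qquad\bar k[j]=\sum_{\varphi(x)=j}k[x].$$

Summing the equation over the points $jv'+iv$, $|i|\le J$, shows that $\bar k*\mu_J$ is bounded uniformly in $J$. The kernel $\bar k$ is nonzero because it sums to one, so convolution with $\bar k$ is injective on finitely supported sequences. All $\mu_J$ are supported in one finite interval. Hence they are bounded uniformly in $J$.

On each line $\varphi=j$, the function $\psi$ is integer valued and has one sign. So $\psi$ has finite support. The identity $k\psi=0$ of Laurent polynomials now gives $\psi=0$, a contradiction. Fix an $M_1\geq10\ell$ that works for all $v\in\mathcal V$.

- *step 3: conclusion*

Put $\varrho=\|k*w\|_{\Lambda_{M_1}}$. Evaluating $k*w$ at $\pm(\ell+2r+3)\xi$ gives $|\gamma_\pm-\beta_\pm|\le\varrho$. By (5),

$$|\gamma_+-\gamma_-|\,\|k*\psi\|_{\Lambda_{M_1}}\le C\varrho .$$

There are finitely many patterns $\psi$ on $\Lambda_{M_1+r}$. So either $|\gamma_+-\gamma_-|\le C\varrho$, or $k*\psi=0$ on $\Lambda_{M_1}$ and step 2 applies. In both cases (5) gives the estimate. □

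The second lemma says that an undetected gap in the edge requires many edge pixels nearby.

**Lemma 3.5.** *Let $y\in Y$, and suppose that $u$ has no edge pixel in $I_y$. Then either $|\beta_+-\beta_-|\le2\|k*w\|_{y+\Lambda_{\ell+1}}$, or the set $U_y:=I_y+t_-+\Lambda_r$ contains at least $5(4r+1)$ edge pixels of $u$.*

**Proof.** The function $u$ has the same value at all points $p_j=y+t_-+j\xi$, $|j|\le\ell$. For $2r<j\le\ell$, the square $p_j+\Lambda_r$ lies in $\{\varphi>a\}$, and $p_{-j}+\Lambda_r$ lies in $\{\varphi\le a\}$.

Suppose that on each side one of these squares contains no edge pixel of $u$. At their centers, $k*w$ equals $u[p_0]-\beta_+$ and $u[p_0]-\beta_-$. This gives the first alternative.

Otherwise all $\ell-2r$ squares on one side contain an edge pixel. A pixel lies in at most $2r+1$ of them, which gives the second alternative. □

If $\mathcal V=\emptyset$, take $M_1=10\ell$. We now fix constants that depend only on $k$:

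$$M:=6M_1,\qquad m_1:=\sharp\Lambda_{2M_1},\qquad\varepsilon:=\frac{\rho}{24m_1(1+\sharp\mathcal V)},\qquad\kappa:=\frac1{4+4m_1}.$$

**Definition 3.6.** A pixel $y\in\omega$ is *straight* if, for some $v\in\mathcal V$ and $a\in\mathbf Z$, the image $\underline u$ has the form $\beta_-(1-\chi)+\beta_+\chi$ on $y+\Lambda_M$. Let $\omega_1$ be the set of straight pixels, and $\omega_0:=\omega\setminus\omega_1$. The image $\underline u$ is *$L$-admissible* if

$$\sharp\big(\omega_0\cap(x+W)\big)\le\varepsilon\,\sharp W\qquad\text{for all }x\in\mathbf Z^2,\ W\in\mathcal W_L.\tag{7}$$

If $k$ has no resonant direction, (7) only asks that the edges occupy at most a fraction $\varepsilon$ of each square of one fixed size.

**Lemma 3.7.** *Let $y$ be straight, with associated $v,a,\chi,Y$.*

*(a) Every straight $y'\in y+\Lambda_{3M_1}$ belongs to $Y$ and has the same direction $v$. Moreover $I_y\cap\omega=\{y\}$, and the segments $I_y$, $y\in\omega_1$, are pairwise disjoint.*

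*(b) Every $u^\circ\in C_\omega$ has the form $\beta_-(1-\chi)+\beta_+\chi$ on $y+\Lambda_{M-2}$.*

**Proof.** (a) The sets $\omega$ and $Y$ agree on $y+\Lambda_{M-1}$. The image $\underline u$ has equal values at $y'\pm(4r+1)v$. If $y'$ were straight in another direction, these points would lie on opposite sides of its edge. So the directions agree. The remaining claims hold because $Y$ meets each transversal once.

(b) By (F), $u^\circ$ is constant on $\{\varphi\le a-m\}\cap(y+\Lambda_{M-1})$. Let $p\in y+\Lambda_{M-2}$ with $\varphi(p)\le a$. The triangle $p-t_++T$ lies in $\{\varphi\le a\}$ and contains $p$ and $p-\xi$. So $u^\circ[p]=u^\circ[p-\xi]$, which is that constant. On the other side, use $\{\varphi>a+m\}$ and the triangle $p-t_-+T$. □

### 3.3. Counting wrong edge pixels

**Theorem 3.8.** *There is $C_1=C_1(k,L)$ such that the following holds for every $n$ and every $L$-admissible $\underline u$. For all $u\in\mathbf R^\Omega$, $u^\circ\in C_\omega$ and $\theta>0$,*

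$$\kappa\operatorname{err}(u)\le\mathcal R(\nabla u)-\sharp\omega+2\,\sharp\{x\in\omega:|\nabla u^\circ[x]|<\theta\}+\frac{C_1}{\theta^2}\|A(u-u^\circ)\|^2.\tag{8}$$

*Moreover,*

$$\|w\|^2+\|\nabla w\|^2\le C_1\|Aw\|^2\qquad\text{for all }w\in C_\omega.\tag{9}$$

**Proof.** Put $w=u-u^\circ$. Let $S=\sigma(\nabla u)\setminus\omega$ be the set of false edge pixels, and $D=\omega\setminus\sigma(\nabla u)$ the set of missed ones. On $D$ we have $\nabla w=-\nabla u^\circ$.

- *step 1: match straight pixels with edge pixels of $u$*

For each $y\in\omega_1$ such that $I_y$ meets $\sigma(\nabla u)$, choose $\pi(y)\in I_y\cap\sigma(\nabla u)$. Do this periodically, and take $\pi(y)=y$ whenever possible. By lemma 3.7(a), $\pi$ is injective.

Let $S^*$ consist of the points of $S$ outside the range of $\pi$. Split $D$ into $D_0=D\cap\omega_0$, the set $D_1$ of its straight points where $\pi$ is defined, and the set $D_2$ of its other straight points. Then $\sharp S=\sharp S^*+\sharp D_1$, so

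$$\mathcal R(\nabla u)-\sharp\omega=\sharp S^*-\sharp D_0-\sharp D_2.\tag{10}$$

A point of $\sigma(\nabla u)\setminus S^*$ lies in $\omega$ or in the range of $\pi$. Lemma 3.7(a) and the preference for $\pi(y)=y$ therefore give the following property.

**(M)** If $y$ is straight, every point of $\sigma(\nabla u)\setminus S^*$ in $y+\Lambda_{2M_1}$ lies in some $I_{y'}$, $y'\in Y$, and no two lie in the same one.

- *step 2: straight pixels away from $S^*$*

Let $B_1$ be the set of $y\in\omega_1$ for which $y+\Lambda_{2M_1}$ meets $S^*$. Then $\sharp B_1\le m_1\sharp S^*$. For $y\in\omega_1\setminus B_1$, property (M) and lemma 3.7(b) allow us to apply lemma 3.4. Squaring and summing over $y$ gives

$$\|\nabla w\|_H^2\le C\|Aw\|^2,\qquad H:=\bigcup_{y\in\omega_1\setminus B_1}I_y.\tag{11}$$

- *step 3: unmatched straight pixels*

Let $B_2$ be the set of $y\in D_2$ for which the second alternative of lemma 3.5 holds. The set $U_y$ meets at most $4r+1$ transversals. By (M), it contains at least $4(4r+1)$ points of $S^*$.

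By lemma 3.7(a), the straight pixels $y$ whose sets $U_y$ contain a given point share one direction and lie on distinct transversals. There are therefore at most $4r+1$ of them. Double counting, together with the first alternative of lemma 3.5, gives

$$\sharp B_2\le\tfrac14\sharp S^*,\qquad\|\nabla u^\circ\|_{D_2\setminus B_2}^2\le C\|Aw\|^2.\tag{12}$$

- *step 4: pixels that are not straight*

Let $g$ equal $\nabla w$ off $H$ and zero on $H$. By (1) and (11), $\|k_0*g\|\le C\|Aw\|$. Also $g=\nabla w$ on $\omega_0$, and

$$\operatorname{supp}g\subseteq\omega_0\cup S',\qquad S':=S^*\cup B_1\cup\pi(B_1),\qquad\sharp S'\le3m_1\sharp S^* .$$

Let $B_0$ be the set of $x\in\omega_0$ such that $\sharp(S'\cap(x+W))>\frac\rho2\sharp W$ for some $W\in\mathcal W_L$. For each $W$, condition (7) gives

$$\sum_{x\in\omega_0}\sharp\big(S'\cap(x+W)\big)=\sum_{x'\in S'}\sharp\big(\omega_0\cap(x'-W)\big)\le\varepsilon\,\sharp W\,\sharp S'.$$

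Hence $\sharp B_0\le(1+\sharp\mathcal V)(2\varepsilon/\rho)\sharp S'$. Around each $x\in\omega_0\setminus B_0$, both components of $g$ satisfy (3). Applying proposition 3.3 and summing gives

$$\sharp B_0\le\tfrac14\sharp S^*,\qquad\|\nabla w\|^2_{\omega_0\setminus B_0}\le C\|Aw\|^2.\tag{13}$$

- *step 5: conclusion*

Put $D'=\bigcup_{i=0}^2(D_i\setminus B_i)$. By (11)–(13), $\|\nabla u^\circ\|_{D'}^2\le C\|Aw\|^2$, and thus

$$\sharp D'\le\sharp\{x\in\omega:|\nabla u^\circ[x]|<\theta\}+C\theta^{-2}\|Aw\|^2 .$$

From (10) and the bounds on the sets $B_i$,

$$\mathcal R(\nabla u)-\sharp\omega\ge\tfrac12\sharp S^*-\sharp D',$$

$$\operatorname{err}(u)\le\sharp S^*+2\sharp D\le(2+2m_1)\sharp S^*+2\sharp D'.$$

These give $\kappa\operatorname{err}(u)\le\mathcal R(\nabla u)-\sharp\omega+2\sharp D'$, which proves (8).

For (9), take $u=w\in C_\omega$ and $u^\circ=0$. Then $S^*$, $B_0$ and $B_1$ are empty, so (11) and (13) give $\|\nabla w\|\le C\|Aw\|$. Since $k$ has unit sum, we also have $\|w-Aw\|\le C\|\nabla w\|$. □

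## 4. The global minimizer

### 4.1. Recovery of admissible images

For admissible $\underline u$, (9) shows that $(\mathrm Q_\omega)$ has a unique solution $u^\omega$. This is the restoration one would compute if the true edges were known.

Given $\Delta>0$, let $N_\Delta$ be the number of $x\in\omega$ with $|\nabla\underline u[x]|<\Delta$. Let $K$ be the number of blocks on which $\underline u$ is at distance less than $\Delta$ from $\underline b$ or $\bar b$.

**Theorem 4.1.** *Let $\underline u\in X$ be $L$-admissible, and let $\eta$ be sub-Gaussian of level $\delta$. Suppose that*

$$\alpha_-:=16C_1/\Delta^2\le\alpha_+\le\delta^{-2},$$

*and put $\lambda:=1/(\alpha_+\delta^2)$.*

*(a) We have*

$$\mathbf E\max\big\{\operatorname{err}(\bar u):\bar u\text{ solves }(\mathrm P_\alpha),\ \alpha\in[\alpha_-,\alpha_+]\big\}\le C\big(N_\Delta+K/\lambda+Ne^{-c\lambda}\big).$$

*(b) If $N_\Delta=0$, the following holds with probability at least $1-C(N+2^K)e^{-c\lambda}$. For all $\alpha\in[\alpha_-,\alpha_+]$, the unique global minimizer of $(\mathrm P_\alpha)$ is $u^\omega$. Its edge set is $\omega$, its nonzero gradients have norm at least $\Delta/4$, and*

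$$\mathcal F_\alpha(u)-\mathcal F_\alpha(u^\omega)\ge\frac\kappa4\operatorname{err}(u)\qquad\text{for all }u\in X.\tag{14}$$

*(c) We have $\mathbf E\|u^\omega-\underline u\|^2\le C_1\delta^2n_\omega$.*

**Proof.** For $S\subseteq\Omega$, let $\Pi_S$ be the orthogonal projection onto $AC_S$. Let $u^\circ\in C_\omega$ solve $Au^\circ=\Pi_\omega f$. By (9), the linear map

$$\eta\mapsto\big(u^\circ-\underline u,\ \nabla(u^\circ-\underline u)\big)\quad\text{has norm at most }\sqrt{C_1}.\tag{15}$$

Let $\tilde u\in X\cap C_\omega$ be obtained by clipping $u^\circ$ to $[\underline b,\bar b]$.

- *step 1: compare energies*

Let $u\in X$ and $\alpha\in[\alpha_-,\alpha_+]$. Put $S=\sigma(\nabla u)\setminus\omega$, $w=u-u^\circ$ and $V_S=\|(\Pi_{\omega\cup S}-\Pi_\omega)\eta\|^2$. Since $f-Au^\circ=(I-\Pi_\omega)\eta$ and $w\in C_{\omega\cup S}$,

$$\|Au-f\|^2\ge\|Au^\circ-f\|^2+\tfrac12\|Aw\|^2-2V_S.$$

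Also $\|A\tilde u-f\|^2=\|Au^\circ-f\|^2+\|A(\tilde u-u^\circ)\|^2$ and $\mathcal R(\nabla\tilde u)\le\sharp\omega$. Apply (8) with $\theta=\Delta/2$, noting that $\alpha/4\ge C_1/\theta^2$. Since $\sharp S\le\operatorname{err}(u)$, we obtain

$$\mathcal F_\alpha(u)-\min_X\mathcal F_\alpha\ge\mathcal F_\alpha(u)-\mathcal F_\alpha(\tilde u)\ge\frac\kappa2\operatorname{err}(u)-\Xi.\tag{16}$$

Here $\Xi=\Xi_1+\Xi_2+\Xi_3$, where

$$\Xi_1=\max_{S\subseteq\Omega\setminus\omega}\Big(\alpha_+V_S-\frac\kappa2\sharp S\Big),\qquad\Xi_2=2\,\sharp\{x\in\omega:|\nabla u^\circ[x]|<\Delta/2\},$$

$$\Xi_3=\frac{\alpha_+}2\|A(\tilde u-u^\circ)\|^2 .$$

These variables are nonnegative and do not depend on $u$ or $\alpha$.

- *step 2: estimate $\Xi$*

Each pixel of $S$ removes at most two linear constraints, so $\Pi_{\omega\cup S}-\Pi_\omega$ has rank at most $2\sharp S$. By Jensen's inequality and (2),

$$e^{\lambda\mathbf E\Xi_1/4}\le\sum_S2^{\sharp S}e^{-\lambda\kappa\sharp S/8}\le\big(1+2e^{-\lambda\kappa/8}\big)^N .$$

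As $\lambda\ge1$, this gives $\mathbf E\Xi_1\le8Ne^{-\lambda\kappa/8}$.

Next note that $\Delta^2\ge16C_1\delta^2\lambda$. A pixel with $|\nabla\underline u[x]|\ge\Delta$ contributes to $\Xi_2$ only if a component of $\nabla(u^\circ-\underline u)[x]$ exceeds $\Delta/\sqrt8$ in modulus. By (15), this has probability at most $4e^{-\lambda}$. So $\mathbf E\Xi_2\le2N_\Delta+8Ne^{-\lambda}$.

For a block $\tau$, let $Z_\tau$ be $\sqrt{\sharp\tau}$ times the value of $u^\circ-\underline u$ on $\tau$. By (15), $\mathbf P(|Z_\tau|>t)\le2e^{-t^2/(2C_1\delta^2)}$. A block not counted by $K$ contributes at most $(|Z_\tau|-\Delta)_+^2$ to $\|\tilde u-u^\circ\|^2$. The mean of this contribution is at most $4C_1\delta^2e^{-8\lambda}$.

The other $K$ blocks contribute at most $\sum Z_\tau^2$. By (15), this sum is at most $C_1\|\Pi'\eta\|^2$ for a fixed orthogonal projection $\Pi'$ of rank at most $K$. Altogether,

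$$\Xi\le\Xi'+C\alpha_+\|\Pi'\eta\|^2,\qquad\Xi'\ge0,\qquad\mathbf E\Xi'\le2N_\Delta+CNe^{-c\lambda}.\tag{17}$$

- *step 3: conclusion*

Part (a) follows from (16), (17) and $\mathbf E\|\Pi'\eta\|^2\le K\delta^2$.

If $N_\Delta=0$, then (17), (2) and Markov's inequality give $\Xi\le\kappa/4$ with the probability stated in (b). Since $\operatorname{err}(u)$ is an integer, (16) then yields

$$\mathcal F_\alpha(u)-\min_X\mathcal F_\alpha\ge\frac\kappa4\operatorname{err}(u).$$

So every global minimizer has edge set $\omega$. It must then solve $(\mathrm Q_\omega)$, and therefore equals $u^\omega$.

On the same event $\Xi_2=0$, and

$$\|\nabla(u^\omega-u^\circ)\|^2\le C_1\|A(u^\omega-u^\circ)\|^2\le C_1\|A(\tilde u-u^\circ)\|^2\le\frac{C_1\kappa}{2\alpha_+}\le\frac{\Delta^2}{16}.$$

Hence $|\nabla u^\omega|\ge\Delta/4$ on $\omega$. This proves (b).

Finally, $Au^\omega$ is the projection of $\Pi_\omega f$ onto the closed convex set $A(X\cap C_\omega)$, which contains $A\underline u$. Such projections are nonexpansive, so

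$$\|u^\omega-\underline u\|^2\le C_1\|\Pi_\omega\eta\|^2.\tag{18}$$

Taking expectations proves (c). □

### 4.2. Cartoon images

Admissibility depends on the kernel. We now show that one natural class of images is admissible for every kernel.

**Definition 4.2.** Let $\Gamma\subset\mathbf R^2/\mathbf Z^2$ be a finite union of simple arcs that are regular and real analytic up to their end points. The arcs meet only at end points, called vertices, and they leave each vertex in distinct directions. A *cartoon* is a function $U$ that is constant on each component of the complement of $\Gamma$ and has different values on the two sides of each arc. On each open arc it takes the value of one fixed side. At a vertex it takes the value of an adjacent region.

Disks, polygons with sides in any direction, and partitions with corners and junctions are all included.

**Proposition 4.3.** *For every kernel $k$ and cartoon $U$, there are $L$, $K_0$ and $n_0$ such that, for $n\ge n_0$, the image $\underline u[x]=U(x/n)$ is $L$-admissible and has $n_\omega\le K_0$.*

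**Proof.** We measure distances in pixels. The constants in $O(\cdot)$ do not depend on $L$ or $n$, and $n$ is taken large after $L$ has been chosen.

We use the following blow-up. Let $n\to\infty$, and take pixels $y_n$ at bounded distance from $n\Gamma$ whose distance from the vertices tends to infinity. There are no cusps, so along a subsequence $n\Gamma-y_n$ is locally a single arc that converges in $C^1$ to a line. Along a further subsequence, the translated images are eventually equal to a limit image on each finite set. This limit has two different values on the two sides of the line, and takes one of them at each pixel on the line.

- *step 1: square windows*

Each edge pixel is within distance one of $n\Gamma$. The part of an arc in a disk of radius $O(L)$ lies in a subarc of length $O(L)$. So each square $x+\Lambda_L$ contains $O(L)$ edge pixels.

- *step 2: resonant windows*

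Fix $v\in\mathcal V$. By analyticity, each arc is either a straight segment parallel to $v$ or a finite union of pieces on which $\det(v,\cdot)$ is strictly monotone. Thus $\underline u$ changes value $O(1)$ times along any segment of length $O(L)$ parallel to $v$.

For fixed $M'$, all but $O(1)$ pixels $y$ of a window in direction $v$ therefore have two properties. They are at distance at least $M'$ from the vertices, and $\underline u[x+v]=\underline u[x]$ on $y+\Lambda_{M'}$.

If $M'$ and $n$ are large, every edge pixel with these properties is straight. Otherwise, a blow-up at counterexamples with $M',n\to\infty$ gives a limit that is invariant under translation by $v$. Its separating line is then parallel to $v$, and the limit is constant on that line. So the limit has the form $\beta_-(1-\chi)+\beta_+\chi$, a contradiction.

Hence each resonant window contains $O(1)$ points of $\omega_0$. Together with step 1, this gives (7) for large $L$.

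- *step 3: the number of blocks*

Call a pixel *deep* if its distance from $n\Gamma$ is at least 3. The regions are bounded by finitely many smooth arcs that meet at nonzero angles. So, for large $n$, all deep pixels of one region, except $O(1)$ near the vertices, can be joined by curves at distance at least 2 from $n\Gamma$. The pixels whose closed unit squares meet such a curve form a 4-connected set disjoint from $\omega$. Thus these deep pixels lie in one *main block* of the region.

Call a point of $n\Gamma$ *special* if it is a vertex, or if it lies on a curved arc and has a tangent parallel to a side of $T$. The number of special points is finite and independent of $n$. It suffices to show that, for large $n$, every pixel far enough from them lies in a main block.

If not, blow up at a sequence of counterexamples. Let $\nu$ be the normal of the limit line that points to the side whose value is taken at the origin. All pixels with $\nu\cdot x>0$ have this value. Choose a triangle $\{0,p,p'\}$ with $0\le\nu\cdot p\le\nu\cdot p'$. Then $\nu\cdot p'>0$.

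If $\nu\cdot p>0$, the limit is constant on this triangle. If $\nu\cdot p=0$, the absence of special points implies that the value changes at most once along $-p,0,p$. The limit is then constant on $\{0,p,p'\}$ or on its translate $\{-p,0,p'-p\}$.

In each case, a constant triangle joins the origin to a pixel with $\nu\cdot x>0$. From there, translates of $\{0,p,p'\}$ lead to a deep pixel in finitely many steps. The same chain exists for large $n$, a contradiction. □

We can now state the main theorem.

**Theorem 4.4.** *Let $k$ be any finitely supported kernel with unit sum, and let $U$ be a cartoon. There are positive constants $\alpha_-,c,C,n_0$, depending only on $k$ and $U$, with the following property.*

*Let $n\ge n_0$ and $\underline u[x]=U(x/n)$, and let $[\underline b,\bar b]$ be any interval containing the values of $U$. Let $\eta$ be sub-Gaussian of level $\delta$, where*

$$\alpha_+:=\frac{c}{\delta^2\log N}\ge\alpha_-.$$

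*Then, with probability at least $1-1/N$, all problems $(\mathrm P_\alpha)$ with $\alpha\in[\alpha_-,\alpha_+]$ have the same unique global minimizer $\bar u$, and*

$$\sigma(\nabla\bar u)=\sigma(\nabla\underline u),\qquad\|\bar u-\underline u\|^2\le C\delta^2\log N,$$

$$\mathcal F_\alpha(u)-\mathcal F_\alpha(\bar u)\ge\frac\kappa4\operatorname{err}(u)\qquad\text{for all }u\in X .$$

**Proof.** Let $\Delta$ be the smallest gap between two values of $U$, or $\Delta=1$ if $U$ is constant. Then $N_\Delta=0$. By proposition 4.3, theorem 4.1 applies with $K\le n_\omega\le K_0$ and $\lambda=(\log N)/c$. For small $c$, part (b) fails with probability at most $1/(2N)$. By (18) and (2), the error bound fails with probability at most $1/(2N)$ when $C$ is large. □

In the language of [10], the whole interval $[\alpha_-,\alpha_+]$ lies in one piece of the piecewise constant solution path, and this piece carries the true edge set.

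## 5. Lower bounds

In this section $\eta$ is white Gaussian noise of variance $\delta^2$, and $L$ satisfies $\varepsilon(2L+1)\ge3$. An estimator of the edge set is any function $\hat\omega$ of $f$.

**Proposition 5.1.** *Let $\Delta>0$ and let $n$ be large. Over the $L$-admissible images with values in $\{0,\Delta\}$, every estimator satisfies*

$$\max_{\underline u}\mathbf E\,\sharp(\hat\omega\triangle\omega)\ge cNe^{-C\Delta^2/\delta^2},\qquad\min_{\underline u}\mathbf P(\hat\omega=\omega)\le\exp\big(-cNe^{-C\Delta^2/\delta^2}\big).$$

**Proof.** Choose $J\ge cN$ pixels at mutual sup-distance greater than $4rL+2$. Give them independent uniform values in $\{0,\Delta\}$, and set all other pixels to zero. Each window contains at most three edge pixels, so these images are admissible.

A chosen pixel belongs to $\omega$ exactly when its value is $\Delta$. The blurred spikes have disjoint supports. We therefore have $J$ independent testing problems, each with Bayes error

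$$p=\Phi\big(-\Delta\|k\|/(2\delta)\big)\ge ce^{-C\Delta^2/\delta^2},$$

where $\Phi$ is the standard normal distribution function. The mean number of errors is at least $Jp$, and the probability of no error is at most $(1-p)^J$. □

For $N_\Delta=K=0$ and $\alpha_+=\alpha_-$, theorem 4.1(a) matches the first bound up to the constants. The second bound shows that exact recovery over this class requires $\Delta/\delta\ge c\sqrt{\log N}$.

The next result shows that no resonant window can be omitted from (7).

**Proposition 5.2.** *Let $v\in\mathcal V$. For infinitely many $n$ there are images $u_0,u_1$ with values in $[-1,3]$ such that:*

*(a) their edge sets differ, and their nonzero gradients have norm at least $1/4$;*

*(b) both satisfy (7) for all windows other than the segment in direction $v$;*

*(c) $\|A(u_1-u_0)\|\le C/n$.*

*Hence, if $n\delta\to\infty$, every estimator fails on one of them with probability at least $\frac12-o(1)$.*

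**Proof.** Write $k=(z^v-\zeta)k'$ with $|\zeta|=1$. By Dirichlet's theorem, $|\zeta^n-1|\le2\pi/n$ for infinitely many $n$. Define $h[jv]=\zeta^{-j}$ for $0\le j<n$, and $h=0$ elsewhere in $\Omega$. Then $(z^v-\zeta)*h$ vanishes except at the origin, where it has modulus $|\zeta^n-1|$. So $w=\operatorname{Re}h$ satisfies $\|Aw\|\le C/n$.

Let $u_0=2$ at the points of $\mathbf Zv$ where $|w|<\frac12$, and $u_0=0$ elsewhere. Put $u_1=u_0+w$. Then (c) holds.

All nonzero values of these images have modulus at least $\frac12$, and for large $n$ every triangle has a vertex off the line. This gives the gradient bound. One of the three triangles containing $0$ meets the line only at $0$. Since $u_0[0]=0$ and $u_1[0]=1$, the edge sets differ.

Both edge sets lie in three translates of the line, which gives (b) for large $n$. Finally, (c) bounds the total variation distance between the two laws of $f$ by $C/(n\delta)$. □

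## 6. Conclusions and discussion

For every fixed finitely supported blur with unit sum, the global minimizer of the ℓ₀ gradient model recovers the edges of a finely sampled cartoon exactly. This holds with high probability, for suitable $\alpha$ and noise levels up to order $1/\sqrt{\log N}$. Invertibility of $A$ is unnecessary, because a perturbation that the blur cannot detect creates more edge pixels than it removes. The many local minimizers described in [10] remain, but by (14) their excess energy grows at least linearly with their number of wrong edge pixels.

The results have the following limits.

- The kernel is fixed in pixel units, and the boundary conditions are periodic. We do not treat blurs whose width grows with $n$.
- Several constants come from compactness arguments. The theorems give the dependence on $N$, $\delta$ and $\Delta$, but no numerical thresholds for a particular kernel.
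- We do not give an algorithm for $(\mathrm P_\alpha)$. In the exact recovery regime, (14) shows that any feasible image whose energy exceeds the minimum by less than $\kappa/4$ already has the true edge set.
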